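\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\bR}{\mathbb R}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\relu}{relu}
\DeclareMathOperator{\Face}{Face}
\newcommand{\nextlayer}{\texttt{next\_layer}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}

\title{A Short Analysis of Hierarchical Robustness Verification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of \citet{lim} that LayerCert-Basic, a layer-by-layer robustness verifier for ReLU networks, needs no more and no larger convex programs than GeoCert.
The original proof builds paths of regions along which the distance to the input is monotone, and it relies on a separate analysis of GeoCert.
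We instead use the connectedness of an \emph{open} ball to determine, in one argument, which regions both algorithms process.
Each LayerCert program is then a truncation of a GeoCert program, and the theorem follows.
The proof also allows ties that the original statement excludes: we only need the input to lie off the decision boundary.
\end{abstract}

\section{Introduction}\label{sec:intro}

A small change to the input of a neural network can alter its prediction \citep{szegedy}, so one would like to know how large a change the network tolerates.
Let $f:\bR^n\to\bR^C$ be a ReLU network that assigns the label $y$ to an input $x$.
Given a distance $\delta(v)$ from $x$, such as $\|v-x\|_p$, and a search radius $U_0\in(0,\infty]$, exact verification asks for
\begin{equation}\label{eq:r}
r\coloneqq\min\Bigl\{U_0,\ \min_{v\in\Gamma}\delta(v)\Bigr\},
\qquad
\Gamma\coloneqq\{v\mid f_y(v)=f_j(v)\text{ for some }j\ne y\}.
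\end{equation}
We call $\Gamma$ the decision boundary.

GeoCert \citep{jordan} computes $r$ by moving outward from $x$ through the polyhedra on which $f$ is affine, solving a convex program for each face it encounters.
LayerCert-Basic \citep{lim} arranges this search by layers.
The main theorem of \citet[Theorem~4.2]{lim} maps the programs of LayerCert-Basic injectively to those of GeoCert, so that the constraints of each program are among the constraints of its image.
It assumes that the distance returned is not the distance of any activation region.

In this paper we reprove that theorem from two lemmas of a few lines each. The proof is simpler in three respects.
\begin{enumerate}
\item \emph{No monotone paths are built.} We pause the search when the queue has no key below a threshold. The regions processed so far must cover the corresponding ball, because a convex set cannot be split into two disjoint, nonempty, relatively closed parts.
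\item \emph{One argument handles both algorithms.} We assume neither the correctness of GeoCert nor any fact about polyhedral complexes.
\item \emph{Ties need no treatment.} The closed regions that cover the open ball of radius $r$ also cover its boundary. Both algorithms therefore know $r$ before they reach a region at distance exactly $r$.
\end{enumerate}
The results are stated in Section~\ref{sec:search} and proved in full in Appendix~\ref{app:proofs}.

\paragraph{Notation.}
Throughout, $\delta:\bR^n\to[0,\infty)$ is any convex function that vanishes exactly at $x$ and has bounded sublevel sets.
It attains its minimum on every nonempty closed set, and a minimum over the empty set is $\infty$.
In particular, $r>0$ if and only if $x\notin\Gamma$.
We shorten LayerCert-Basic to LayerCert.

\section{Related work}\label{sec:related}

The only earlier proof of the comparison that we know is that of \citet[Appendix~B]{lim}.
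It connects the regions along a segment by induction on hyperplanes (their Lemma~B.4), obtains monotone paths by induction on distances (Proposition~B.3), and lifts these paths through the layers (Lemma~B.5).
A further induction on the queue gives the order in which LayerCert visits regions (Theorem~4.1).
The corresponding property of GeoCert comes from \citet{jordan}, whose analysis is based on polyhedral complexes.
We use none of these results.
We do keep two ideas of Lim et al.: our Lemma~\ref{lem:cross} is a form of their Proposition~B.1 and Lemma~B.2, and our injection follows their pairing of programs neuron by neuron.

The principle that local moves reach every region in a convex set is well known.
\citet{fromherz} prove a version by following a segment, and they use the loop invariant that all regions below a threshold have been visited.
\citet{xu} prove that a hierarchical breadth-first search covers a closed convex set, and \citet{yarbrough} use a covering argument for a search that crosses facets.
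For generic networks, the patterns around a cell are known to form a cube \citep{masden,gaines}.
In parametric quadratic programming, \citet{arnstrom} show that changing one active constraint at a time suffices even in degenerate cases.
Our Lemma~\ref{lem:flip} is an elementary statement of this kind, and we do not claim the principle as new.
The contribution is the short route from it to the comparison theorem, together with the weaker hypothesis.

\section{Regions and Programs of a ReLU Network}\label{sec:structure}

This section recalls the objects of \citet{lim} in the form in which we use them. The weights are arbitrary.

\subsection{Activation Regions}

The network has $L$ hidden layers.
For a hidden neuron $u$, let $z_u(v)$ be the value entering its ReLU on input $v$. Each $z_u$ is continuous.

\begin{definition}[Patterns and regions]
A pattern $A$ of depth $l$ gives a sign $A(u)\in\{-1,+1\}$ to each neuron in the first $l$ layers. It is full if $l=L$. Its region and distance are
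\[
R_A\coloneqq\{v\mid A(u)z_u(v)\ge0\text{ for all neurons $u$ of $A$}\},
\qquad
\dist(A)\coloneqq\min_{v\in R_A}\delta(v).
\]
Deleting the last layer of $A$ gives its parent, of which $A$ is a child. The pattern $\emptyset$ of depth $0$ has region $\bR^n$.
\end{definition}

Let $A^v$ be the full pattern that is $+1$ exactly where $z_u(v)\ge0$.
Let $\nextlayer(A,v)$ be the child of $A$ that agrees with $A^v$ on the added layer.
If $v\in R_A$, then the region of this child also contains $v$.

Replace each ReLU by the identity where $A$ is $+1$ and by zero where $A$ is $-1$.
For $u$ in a layer $i\le l+1$, this turns $z_u$ into an affine function $z_u^A$, which \emph{depends only on the signs in the layers before $i$}.
For full $A$, it also turns $f$ into an affine function $f^A$.
The replacement does not change the output of a neuron whose sign condition holds.
Going through the layers in order, we get
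\begin{equation}\label{eq:poly}
R_A=\{v\mid A(u)z^A_u(v)\ge0\text{ for all neurons $u$ of $A$}\},
\end{equation}
and these affine functions agree with $z_u$ and $f$ on $R_A$. In particular, $R_A$ is a closed polyhedron.

\begin{definition}[Flips and faces]
The pattern $A\oplus u$ is $A$ with the sign of $u$ reversed. The face between them is
$\Face(A,A\oplus u)\coloneqq R_A\cap R_{A\oplus u}=\{v\in R_A\mid z_u(v)=0\}$.
\end{definition}

\subsection{Convex Programs}\label{subsec:programs}

\begin{definition}[Face and decision programs]
The face program $P(A,u)$ minimizes $\delta$ subject to the inequalities in \eqref{eq:poly} and $z^A_u=0$.
For full $A$ and $j\ne y$, the decision program $D(A,j)$ minimizes $\delta$ subject to the inequalities in \eqref{eq:poly} and $f^A_y=f^A_j$.
\end{definition}

These are the formulations named in the theorem of Lim et al.
As in their proof, a face program is counted even if it turns out to be infeasible.
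We identify a program with its set of constraints, and we read $z_u^A=0$ as the pair $z_u^A\ge0$, $-z_u^A\ge0$.
Appendix~\ref{app:examples} shows that the original statement requires both this way of counting and this reading of equations.
Each constraint is tagged with its neuron and sign, or with its class $j$, so coincidences among the weights do not merge programs.

\section{Comparing the Two Searches}\label{sec:search}

\subsection{Prior Work: GeoCert and LayerCert}

Algorithms~\ref{alg:geo} and~\ref{alg:layer} restate Algorithms~1 and~2 of \citet{lim}.\footnote{Their GeoCert listing adds $A'$ to $S$ where the popped pattern $A$ is meant. We also make explicit that $U$ is returned when the queue runs out.}
Each keeps a bound $U\ge r$, a set $S$ of marked patterns, and a queue $Q$.
Every entry $(d,A,v)$ of $Q$ satisfies $v\in R_A$ and $d=\delta(v)$, and we call $d$ its \emph{key}.
Ties among keys or minimizers are broken arbitrarily.
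A pattern is \emph{processed} when an iteration that pops it gets past the test $U\le d$.

\begin{algorithm}[ht]
\caption{GeoCert}\label{alg:geo}
\begin{algorithmic}[1]
\State $U\gets U_0$; \ $S\gets\emptyset$; \ push $(0,A^x,x)$ onto an empty queue $Q$
\While{$Q$ is nonempty}
  \State pop an entry $(d,A,v)$ of least key
  \State \textbf{if} $A\in S$ \textbf{then continue}
  \State \textbf{if} $U\le d$ \textbf{then return} $U$
  \State add $A$ to $S$
  \State solve all $D(A,j)$; replace $U$ by the least of $U$ and their values
  \For{each neuron $u$ with $A\oplus u\notin S$}
    \State solve $P(A,u)$; if it has a minimizer $v'$, push $(\delta(v'),A\oplus u,v')$
  \EndFor
\EndWhile
\State \textbf{return} $U$
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{LayerCert-Basic}\label{alg:layer}
\begin{algorithmic}[1]
\State $U\gets U_0$; \ $S\gets\emptyset$; \ push $(0,\nextlayer(\emptyset,x),x)$ onto an empty queue $Q$
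\While{$Q$ is nonempty}
  \State pop an entry $(d,A,v)$ of least key
  \State \textbf{if} $U\le d$ \textbf{then return} $U$
  \If{$A$ is full}
    \State solve all $D(A,j)$; replace $U$ by the least of $U$ and their values
  \Else
    \State push $(d,\nextlayer(A,v),v)$
  \EndIf
  \For{each neuron $u$ in the last layer of $A$ with $A\oplus u\notin S$}
    \State solve $P(A,u)$; if it has a minimizer $v'$, push $(\delta(v'),A\oplus u,v')$ and add $A\oplus u$ to $S$
  \EndFor
\EndWhile
\State \textbf{return} $U$
\end{algorithmic}
\end{algorithm}

As published, LayerCert does not mark the patterns produced by $\nextlayer$, so it can repeat a program.
We say that it uses \emph{full marking} if it also adds these patterns to $S$ when it pushes them.
Our proofs apply with or without full marking.

\subsection{Our Approach -- Covering the Open Ball}

We first determine exactly which patterns are processed.

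\begin{theorem}[Correctness of both searches]\label{thm:correct}
Suppose $x\notin\Gamma$.
GeoCert processes exactly the full patterns with $\dist(A)<r$, and LayerCert processes exactly the patterns of positive depth with $\dist(A)<r$.
In each algorithm, patterns are first processed in nondecreasing order of distance, and the value returned is $r$.
\end{theorem}

The comparison then follows by extending each LayerCert pattern to a full one.

\begin{theorem}[Complexity of LayerCert]\label{thm:main}
Suppose $x\notin\Gamma$, and fix any run of each algorithm.
There is an injective map $\varphi$ from the programs solved by LayerCert to the programs solved by GeoCert such that every constraint of a program $P$ is a constraint of $\varphi(P)$.
With full marking, LayerCert solves no program twice, so $\varphi$ is also injective on solver calls.
\end{theorem}

This contains Theorem~4.2 of \citet{lim}.
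Indeed, if $x\in\Gamma$, then the distance to be returned is $0=\dist(A^x)$, which their hypothesis forbids.
Appendix~\ref{app:examples} shows that the condition $x\notin\Gamma$ cannot be dropped.

\section{Conclusion}

GeoCert and LayerCert both search the regions that meet the open ball of radius $r$, the first at the last layer and the second at every layer.
This follows from the convexity of the ball, and it reduces the comparison of their programs to deleting constraints.
The argument holds for degenerate networks and for every way of breaking ties.

\appendix

\section{Examples Delimiting the Statement}\label{app:examples}

The proofs do not use these examples. In each one, $x=0$, $C=2$, $y=1$, $U_0=\infty$, and $\delta$ is the Euclidean norm.
The first two satisfy the hypothesis of Lim et al.

\paragraph{Infeasible programs must be counted.}
Take $n=1$ and two layers of one neuron each, with $z_1=3-v$, $z_2=\relu(z_1)-1$, and $f_1-f_2=\relu(z_2)-1$.
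Then $r=1$, and the nonempty regions have distances $0$, $2$, and $3$.
Each algorithm solves one decision program.
The face programs of LayerCert have feasible sets $\{3\}$ and $\{2\}$, while those of GeoCert have $\emptyset$ and $\{2\}$.
Thus LayerCert solves more feasible programs.

\paragraph{An equation must count as both inequalities.}
Take $n=2$ and one layer, with $z_1=v_1$, $z_2=v_2$, and $f_1-f_2=1-\relu(z_1)-\relu(z_2)$. All keys are $0$.
LayerCert may process $({+}{+})$ and then $({-}{+})$, solving $P(({-}{+}),2)$.
GeoCert may use the order $({+}{+}),({+}{-}),({-}{-}),({-}{+})$.
Its only program for that face is then $P(({-}{-}),2)$, which lists the opposite redundant inequality beside $z_2=0$.

\paragraph{The input must lie off the boundary.}
Keep that layer, add a second one with $z_3=1+\relu(z_1)-\relu(z_2)$, and let $f_1-f_2=\relu(z_3)-1$, so that $x\in\Gamma$.
GeoCert processes one pattern and solves four programs.
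LayerCert may process $({+}{+})$, $({-}{+})$, and $({+}{+}{+})$, solving five distinct programs.

\section{Proofs}\label{app:proofs}

\subsection{Lemmas on Sign Patterns}

The first lemma uses only the continuity of the $z_u$, so it applies equally to one layer and to the whole network.

\begin{lemma}\label{lem:flip}
Let $X\subseteq\bR^n$ be convex and let $N$ be a set of neurons. For $s\in\{-1,+1\}^N$, put
\[
X_s\coloneqq\{v\in X\mid s(u)z_u(v)\ge0\text{ for all }u\in N\}.
\]
Let $F\subseteq\{-1,+1\}^N$ satisfy $s\oplus u\in F$ whenever $s\in F$, $u\in N$, and $z_u$ has a zero in $X_s$.
If $F$ contains one $s$ with $X_s\ne\emptyset$, then it contains all such $s$.
\end{lemma}

\begin{proof}
Suppose $s\in F$ and $v\in X_s\cap X_{s'}$.
Then $z_u(v)=0$ wherever $s$ and $s'$ differ.
Flipping these signs one at a time preserves the sign conditions at $v$, so it stays within $F$, and $s'\in F$.
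Hence $\bigcup_{s\in F}X_s$ and $\bigcup_{s\notin F}X_s$ are disjoint.
They are closed in $X$, they cover $X$, and the first is nonempty.
Since $X$ is connected, the second is empty.
\end{proof}

The second lemma explains why LayerCert can mark a pattern as soon as it pushes it.

\begin{lemma}\label{lem:cross}
Let $u$ lie in the last layer of $A$. A convex set $K$ that meets both $R_A$ and $R_{A\oplus u}$ also meets $\Face(A,A\oplus u)$.
\end{lemma}

\begin{proof}
The systems \eqref{eq:poly} for the two patterns differ only in the sign required of $z_u^A$.
A segment from $K\cap R_A$ to $K\cap R_{A\oplus u}$ lies in $K$, satisfies the shared inequalities, and contains a zero of $z_u^A$.
\end{proof}

\subsection{Correctness Proof}

\begin{proof}[Proof of Theorem~\ref{thm:correct}]
Both runs are finite. GeoCert processes each pattern at most once.
After initialization, LayerCert pushes a pattern at most once by a flip, and at most once each time it processes the parent.

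Fix $t\in(0,r]$ and let $K\coloneqq\{v\mid\delta(v)<t\}$, a convex set containing $x$.
Call $A$ \emph{near} if $R_A$ meets $K$, that is, if $\dist(A)<t$.
Pause either algorithm at the first moment between iterations when $Q$ has no key below $t$.
It cannot return earlier, since $U\ge r\ge t$.
Let $E$ be the set of patterns processed so far.
Every pattern in $E$ is near, since it was popped with a key below $t$.
Every pattern pushed so far with a key below $t$ has been popped, and so is in $E$.

\emph{Step 1: every near pattern in $S$ is in $E$.}
For GeoCert, $S=E$.
In LayerCert, a marked pattern was pushed either by $\nextlayer$, with a key below $t$, or as a flip $A\oplus u$ of some $A\in E$.
In the second case, if $A\oplus u$ is near, then Lemma~\ref{lem:cross} shows that its key was also below $t$.

\emph{Step 2: $E$ is closed under flips inside $K$.}
Let $A\in E$, and suppose $z_u$ has a zero in $K\cap R_A$.
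Here $u$ is any neuron for GeoCert, and a neuron in the last layer of $A$ for LayerCert.
Then $A\oplus u$ is near.
When $A$ was processed, $A\oplus u$ was either already in $S$ or pushed with a key below $t$.
In both cases $A\oplus u\in E$.

\emph{Step 3: $E$ contains all near patterns of the relevant depths.}
For GeoCert, $A^x\in E$, so by Step~2 we can apply Lemma~\ref{lem:flip} with $X=K$, all the neurons, and $F=E$.
For LayerCert, let $A$ be near and use induction on its depth.
Its parent $B$ is near, so $B=\emptyset$ or $B\in E$.
Either way, some child of $B$ was pushed with a key below $t$, and this child is near and in $E$.
Apply Lemma~\ref{lem:flip} with $X=K\cap R_B$, the last layer of $A$, and $F=\{s\mid(B,s)\in E\}$. It gives $A\in E$.

The claim about order follows: if $\dist(A)<\dist(A')<r$, then the choice $t=\dist(A')$ puts $A$ in $E$ and leaves $A'$ out.

\emph{Step 4: for $t=r$, nothing is processed after the pause.}
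All remaining keys are at least $r$, so it suffices to show that $U=r$ at the pause.
This is clear if $r=U_0$.
Otherwise, choose $w\in\Gamma$ with $\delta(w)=r$.
Since $\delta$ is convex and $\delta(x)=0<r$, the half-open segment $[x,w)$ lies in $K$.
By Step~3, the regions of the full patterns in $E$ cover $K$.
Their union is closed, so it contains $w$.
Hence $w$ is feasible for a decision program that has already been solved, and $U=r$.
\end{proof}

\subsection{Main Proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
In a face program, exactly one neuron appears with both signs.
Define the \emph{truncation} of the program by deleting the constraints from all layers after that neuron's layer.
A decision program is its own truncation.
It suffices to show that every LayerCert program $P$ is the truncation of some GeoCert program $\varphi(P)$.
The inclusion of constraints is then immediate, and $\varphi$ is injective because truncation recovers $P$.

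Suppose LayerCert solves $P$ while processing $A$.
By Theorem~\ref{thm:correct}, some $v\in R_A$ has $\delta(v)<r$.
Extend $A$ to a full pattern $B$ using the signs of $A^v$.
Then $v\in R_B$, so GeoCert processes $B$.
If $P$ is a decision program, then $B=A$ and GeoCert solves $P$ itself.
Otherwise $P=P(A,u)$ with $u$ in the last layer of $A$.
When GeoCert first processes one of $B$ and $B\oplus u$, the other is unmarked, so it solves $P(B,u)$ or $P(B\oplus u,u)$.
Both truncate to $P(A,u)$, because the sign of $u$ affects the affine functions only in later layers, and $u$ itself appears with both signs.

Finally, assume full marking.
By induction on depth, each pattern is pushed at most once: among the children of a pattern, the first is pushed by the single call to $\nextlayer$, and the others only while unmarked.
Moreover, $A$ is marked by the time $P(A,u)$ is solved, so the identical program $P(A\oplus u,u)$ is not solved later.
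Thus no program is repeated.
\end{proof}

\end{document}
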